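# THE NUMBER OF LOCAL MINIMA OF THE CROSS-VALIDATION FUNCTION IN KERNEL ESTIMATION OF REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

We count the local minima of the sample cross-validation function of the local constant estimator, over all smoothing parameters below a small constant with $nh_1\cdots h_p\ge n^\delta$. We assume smoothness, finite moments, and the condition of Li and Zhou (2005) under which the leading term has a unique minimizer. Suppose that all $p$ covariates are continuous, the errors have a normal component, and the kernel vanishes to order $a\ge1$ at the edge of its support. Then there is a sharp threshold at $a=(p+12)/(p+8)$. Above it there is exactly one local minimum with probability tending to one. Below it their number grows as a power of $n$, which we determine. The Epanechnikov kernel gives $n^{4p/(p+4)+o_p(1)}$ local minima, and for $p=1$ the rescaled count has an exponential limit law. With mixed discrete and continuous covariates, uniqueness holds for $a\ge2$ and for the Gaussian kernel.

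## 1. MOTIVATION AND RESULTS

Least squares cross-validation (CV) is the usual way to choose the smoothing parameters of a kernel regression estimator. Its asymptotic theory was developed by Härdle and Marron (1985) and Härdle, Hall, and Marron (1988), and extended to mixed data by Li and Racine (2004) and Hall, Li, and Racine (2007). These papers approximate the CV function by a nonrandom leading term. Li and Zhou (2005) asked when the selected parameters are uniquely defined. They showed that the leading term is convex in suitable coordinates and found the condition under which it has a unique minimizer.

In practice one minimizes the sample CV function, and a uniform approximation says nothing about how many local minima it has. Standard software restarts the search from several initial values to guard against them (Hayfield and Racine, 2008). The closest earlier work is Hall and Marron (1991), who explained the local minima seen in univariate density estimation by modeling the CV function as a Gaussian process. Stephenson, Frangella, Udell, and Broderick (2021) give conditions for quasiconvexity of the CV loss in ridge regression. Cox (2020) treats uniqueness of global minimizers of random functions, and Hall, Minnotte, and Zhang (2004) study the effect of compactly supported kernels on the modes of a density estimate.

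In this paper we determine the number of local minima of the sample criterion itself, in every dimension. Under the Li–Zhou condition, uniqueness is decided by the behavior of the kernel at the edge of its support.

We consider independent and identically distributed observations from

$$Y_i=g(X_i)+u_i,\qquad E(u_i|X_i)=0. \tag{1.1}$$

Here $X_i=(X_i^c,X_i^d)$ has $p\ge1$ continuous components and $q\ge0$ discrete components with finitely many values. Let $f$ be its density and $\sigma^2(x)=E(u_i^2|X_i=x)$. For a symmetric density $k(\cdot)$, put

$$K_{il}=\prod_{j=1}^p k\Big(\frac{X^c_{lj}-X^c_{ij}}{h_j}\Big)\prod_{j=1}^q\lambda_j^{1\{X^d_{lj}\ne X^d_{ij}\}},\qquad \hat g_i=\frac{\sum_{l\ne i}K_{il}Y_l}{\sum_{l\ne i}K_{il}},$$

with $0/0=0$, and

$$CV(h,\lambda)=\frac1n\sum_{i=1}^n(Y_i-\hat g_i)^2w(X_i). \tag{1.2}$$

Write $H=h_1\cdots h_p$, $z=(h_1^2,\dots,h_p^2,\lambda_1,\dots,\lambda_q)$, $\kappa_0=\int k^2$, and $\kappa_2=\int v^2k(v)\,dv$. Up to a term free of $z$, the leading term of (1.2) is

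$$\chi_n(z)=z^\top Az+\frac{c_0}{nH},\qquad A=\int BB^\top\frac wf\,dx,\qquad c_0=\kappa_0^p\int\sigma^2w\,dx, \tag{1.3}$$

where integrals include the sum over $x^d$. For $j\le p$, $B_j=\kappa_2(g_{jj}f+2g_jf_j)/2$, with subscripts denoting partial derivatives. Also $B_{p+j}(x)=\sum_v\{g(x^c,v)-g(x)\}f(x^c,v)$, summed over those $v$ that differ from $x^d$ only in component $j$. With $b=n^{-1/(p+4)}$ we have $\chi_n(b^2z)=b^4\chi(z)$, where

$$\chi(z)=z^\top Az+c_0(z_1\cdots z_p)^{-1/2}.$$

We use the following conditions.

**(A1)** The functions $f,g,\sigma^2$ are bounded, and $\sup_xE(|u_i|^\nu\mid X_i=x)<\infty$ for every $\nu>0$. The weight $w\ge0$ is Lipschitz, compactly supported, and not identically zero. For $x^c$ in a neighborhood of its support, $f,g,\sigma^2$ have three bounded derivatives in $x^c$, and $f,\sigma^2$ are bounded away from zero.

**(A2)** $\mu=\min\{z^\top Az:z\ge0,\|z\|=1\}>0$. If $q>0$, the lower right $q\times q$ block of $A$ is positive definite.

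**(A3)** $u_i=u_i^0+\sigma_0\zeta_i$ for some $\sigma_0>0$, where $\zeta_i$ is standard normal and independent of $(X_i,u_i^0)$.

Under (A2), Li and Zhou (2005, Theorem 1.2) prove that $\chi$ has a positive definite Hessian on $\mathbb R^p_{++}\times\mathbb R^q_+$ and a unique minimizer $z^*$ there. We put $h_j^*=b\sqrt{z_j^*}$. In (A3), $\sigma_0$ may be arbitrarily small, and $u_i^0$ may be skewed, discrete, or heteroskedastic.

We say that the kernel has *edge order* $a\ge1$ if

$$k(v)=(1-|v|)_+^a\,k_0(|v|)$$

with $k_0$ positive and infinitely differentiable on $[0,1]$. The Epanechnikov, triangular, and cosine kernels have $a=1$. The biweight has $a=2$, and the triweight and tricube have $a=3$.

Fix $0<\delta<4/(p+4)$ and a sufficiently small constant $\delta_0>0$, which depends on the model and the kernel but not on $n$. Let $\mathcal N_n$ be the number of local minimizers of $CV$, including any on the boundary, on the set

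$$\Theta_n=\{(h,\lambda):\ h_j>0,\ h_j^2\le\delta_0,\ 0\le\lambda_j\le\delta_0,\ nH\ge n^\delta\}. \tag{1.4}$$

**THEOREM 1.1.** *Assume that $q=0$, that (A1)–(A3) hold, and that the kernel has edge order $a\ge1$. Define*

$$a^*=\frac{p+12}{p+8},\qquad \gamma=\frac{p+8}{p+4}\,(a^*-a).$$

*(i) If $a>a^*$, then $P(\mathcal N_n=1)\to1$.*

*(ii) If $1\le a\le a^*$, then*

$$\frac{\log\mathcal N_n}{\log n}\xrightarrow{p}p\gamma. \tag{1.5}$$

*In case (ii), for every $\eta>0$, with probability tending to one any two local minimizers $\hat h,\tilde h$ satisfy*

$$\max_j|\hat h_j/\tilde h_j-1|\le n^{\eta-p/\{(p+4)(3-2a)\}}. \tag{1.6}$$

For the Epanechnikov kernel the exponent in (1.5) is $4p/(p+4)$. With two or more covariates, the CV function therefore has more local minima than there are observations.

The next theorem covers mixed data and does not need (A3).

**THEOREM 1.2.** *Let $q\ge0$ and assume (A1) and (A2). If the kernel is Gaussian or has edge order $a\ge2$, then $P(\mathcal N_n=1)\to1$. With probability tending to one, $CV$ has a feasible direction of strict descent at every other point of $\Theta_n$.*

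For one regressor and $a=1$ we obtain the limit law of the count.

**THEOREM 1.3.** *Assume that $p=1$, $q=0$, $a=1$, and that (A1)–(A3) hold. Then $\mathcal N_n/(nh^*)$ converges in distribution to an exponential variable with mean*

$$\theta=\frac{2|k'(1-)|}{5\kappa_0}\cdot\frac{\int\{E(|u_i|\mid X_i=x)\}^2f(x)w(x)\,dx}{\int\sigma^2(x)w(x)\,dx}. \tag{1.7}$$

## 2. PROOFS AND DISCUSSIONS

Put

$$m=nb^p=b^{-4},\qquad N=nm,\qquad \epsilon=\sqrt N/n=b^{p/2}.$$

Near the optimum each observation has about $m$ neighbors, and there are about $N$ neighboring pairs. Each pair puts a singularity of the form $n^{-1}(\log h_j-x)_+^a$ into $m\,CV$. These singularities are about $1/N$ apart, and at that distance their curvature is

$$N^{2-a}/n=n^\gamma.$$

The leading term has curvature of order one, which explains the threshold.

The constants $c,C>0$ may change from line to line. An event is *negligible* if its probability tends to zero faster than every power of $n$. Inequalities between random quantities are meant off negligible events. We write $\xi\prec\bar\xi$ if, for every $\eta>0$, $|\xi|\le n^\eta\bar\xi$ in this sense, simultaneously for all values of the real parameters involved.

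By the Borel–Cantelli lemma, estimates involving only the design hold for all large $n$ along almost every sequence $X_1,X_2,\dots$. We fix such a sequence. Thus $P$ and $E$ are conditional on the design, and $E_X$ denotes expectation over the design. The unconditional statements follow by dominated convergence.

Two standard bounds are used throughout. By Bernstein's inequality, a sum of independent variables bounded by one, with total variance at most $v$, differs from its mean by $\prec\sqrt v+1$. For a polynomial $\Pi=u^\top Mu+\ell^\top u+\text{const}$, put

$$\|\Pi\|_*=|E\Pi|+\|M\|+\|\ell\|,$$

using Frobenius and Euclidean norms. The inequalities of Whittle (1960) give $(E|\Pi|^\nu)^{1/\nu}\le C_\nu\|\Pi\|_*$, so a bound on $\|\Pi\|_*$ gives the same $\prec$ bound on $\Pi$.

Both bounds are made uniform by a grid of mesh $n^{-C}$. The quantities concerned are Hölder continuous in the parameters, with constants polynomial in $n$, except for jumps at the distances $|X^c_{lj}-X^c_{ij}|$. Almost surely the relevant distances are eventually $n^{-7}$ apart. Moving to a grid point therefore adds or removes only boundedly many terms of a design sum. Once the design is fixed, we place a grid between consecutive jumps.

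Write $w_i,g_i,\sigma_i^2$ for values at $X_i$, and let $\Omega=\operatorname{diag}(w_i)$. For $w_i>0$ define

$$S_i=\sum_{l\ne i}K_{il},\qquad T_i=\sum_{l\ne i}K_{il}(g_l-g_i),\qquad T_i^*=\sum_{l\ne i}K_{il}^2\sigma_l^2.$$

Put $W_{il}=K_{il}/S_i$ for $l\ne i$, $\beta_i=T_i/S_i$, and $V_i=T_i^*/S_i^2$. All other entries are zero. Then

$$n\,CV=(u-Wu-\beta)^\top\Omega(u-Wu-\beta),\qquad E(CV)=\frac1n\sum_iw_i(\sigma_i^2+\beta_i^2+V_i). \tag{2.1}$$

**LEMMA 2.1.** *Let $R=\|z\|^2+(nH)^{-1}$. Let $D$ be one of the operators $h_j\partial/\partial h_j$ and $\|z\|\partial/\partial\lambda_j$, or a product of two of them, with $\|z\|$ treated as a constant. Exclude $(h_j\partial/\partial h_j)^2$ if $a<2$. Uniformly on $\Theta_n$, with one-sided derivatives where needed,*

$$|D\,E(CV)-D\chi_n|\le(C\|z\|^{1/2}+n^{-c})R,\qquad \|D\,CV-D\,E(CV)\|_*\le C\epsilon R.$$

**Proof.** Taylor expansion and the symmetry of the kernel give

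$$\begin{aligned}E_X(S_i|X_i)&=nH\{f(X_i)+O(\|z\|^{1/2})\},\\ E_X(T_i|X_i)&=nH\{z^\top B(X_i)+O(\|z\|^{3/2})\},\\ E_X(T_i^*|X_i)&=nH\{\kappa_0^p\sigma_i^2f(X_i)+O(\|z\|^{1/2})\}.\end{aligned}$$

The operator $h_j\partial/\partial h_j$ replaces $k(v)$ by $-vk'(v)$. Under every permitted $D$ the kernel factors remain even, bounded, and rapidly decreasing. Applying $D$ before expanding shows that these formulas can be differentiated with the same remainders.

By Bernstein's inequality, $S_i$, $T_i^*$, and their $D$-derivatives differ from their means by $\prec(nH)^{1/2}$. For $T_i$ the bound is $\|z\|^{1/2}(nH)^{1/2}$. Moreover,

$$\|z\|^{1/2}(nH)^{-1/2}\le(nH)^{-1/4}R^{1/2}.$$

By the quotient rule, $\beta_i=z^\top B(X_i)/f(X_i)$ and $V_i=\kappa_0^p\sigma_i^2/\{nHf(X_i)\}$ up to errors $(C\|z\|^{1/2}+n^{-c})R^{1/2}$ and $(C\|z\|^{1/2}+n^{-c})R$. The same holds after applying $D$. Averaging over $i$ in (2.1) proves the first bound.

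The matrices $W$ and $DW$ have entries $O(1/(nH))$ and bounded absolute row and column sums. Their operator norms are thus $O(1)$, and their Frobenius norms are $O(\sqrt{nR})$. Also $\|\beta\|+\|D\beta\|=O(\sqrt{nR})$. Since $D$ removes $u^\top\Omega u$ from (2.1), the second norm in the lemma is $O(\sqrt{R/n})$. Finally, $R\ge cb^4$ gives $\sqrt{R/n}\le C\epsilon R$. ∎

**LEMMA 2.2.** *There is $c>0$ such that $CV$ and $E(CV)$ have a feasible direction of strict descent at every point of $\Theta_n$ with $\|z/b^2-z^*\|>n^{-c}$.*

**Proof.** Because $\delta_0$ is small, Lemma 2.1 transfers a directional derivative below $-cR$ from $\chi_n$ to both functions.

Suppose first that $z_j/\|z\|$ is below a small constant for some $j\le p$. Multiply $z$ by $e^{-s}$, and multiply $z_j$ in addition by $e^{(p+1)s}$. This increases $H$ and is feasible for small $s>0$. The derivative of $\chi_n$ at $s=0$ is

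$$-2z^\top Az+2(p+1)z_j(Az)_j-\frac{c_0}{2nH}\le-cR,$$

because $\mu>0$.

Otherwise $H\asymp\|z\|^{p/2}$. The derivative of $\chi_n(e^sz)$ is $2z^\top Az-pc_0/(2nH)$. It exceeds $cR$ when $\|z\|/b^2$ is large and is below $-cR$ when $\|z\|/b^2$ is small. In each case the descending direction is feasible.

The remaining points have $z/b^2$ in a fixed compact convex subset of $\mathbb R^p_{++}\times\mathbb R^q_+$. There the gradients of $y\mapsto m\,CV(b^2y)$ and of its mean are $\nabla\chi(y)+O(n^{-c})$. Strong convexity gives $\nabla\chi(y)^\top(z^*-y)\le-c\|y-z^*\|^2$, which completes the proof. ∎

**Proof of Theorem 1.2.** Near $z^*$ the function $y\mapsto m\,CV(b^2y)$ has a Lipschitz gradient. By Lemma 2.1 its Hessian is $\nabla^2\chi+o(1)$ almost everywhere, so it is strictly convex there. The theorem follows from Lemma 2.2. ∎

From now on $q=0$, $1\le a<2$, and (A3) holds. Put $\alpha=a-1/2$ and $t_j=\log(h_j/h_j^*)$. Let $F(t)=m\,CV$, and let $G$ be its gradient, with right derivatives when $a=1$. Let $\mathcal H$ be the Hessian at $0$ of

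$$\bar\chi(t)=\chi(z_1^*e^{2t_1},\dots,z_p^*e^{2t_p}).$$

It is positive definite. For a small $c_1>0$, all local minimizers of $F$ and $EF$ lie in the central half of $U=[-n^{-c_1},n^{-c_1}]^p$, and $n^{-c_1}\gg\epsilon$. We write $|t|$ for the maximum norm.

Let $x_{il,j}=\log(|X_{lj}-X_{ij}|/h_j^*)$. Call a pair $(i,l)$ *close* if $w_i>0$ and $x_{il,j}\le1$ for all $j$. Its values $x_{il,j}$ are called *knots*. With $\omega(s)=k(e^{-s})$ we have $K_{il}=\prod_j\omega(t_j-x_{il,j})$. The function $\omega$ vanishes for $s<0$, and

$$|\omega^{(\nu)}(s)|\le Cs^{a-\nu}e^{-s/2}\qquad(s>0,\ \nu=1,2,3). \tag{2.2}$$

Moreover, $\omega'(s)-ak_0(1)s_+^{a-1}$ is locally Lipschitz, where $s_+^0=1\{s\ge0\}$. When $a=1$, all three derivatives are $O(e^{-s})$ on $s>0$.

**LEMMA 2.3.** *Let $I\subset(-\infty,1]$ be an interval. Let $\psi_{il}=\psi(X_i,X_l)$ be bounded and vanish unless $(i,l)$ is close and $x_{il,j}\in I$. Put $\bar\psi_i=E_X(\psi_{il}|X_i)$.*

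*(a) The row and column sums of $|\psi_{il}|$ are $\prec m|I|+1$, and $\sum_{l\ne i}(\psi_{il}-\bar\psi_i)\prec\sqrt{m|I|}+1$.*

*(b) Fix a set $\mathcal S$ of indices. If $y_i\prec1$ is polynomially bounded and depends only on the covariates indexed by $\mathcal S$, then*

$$\sum_{i\in\mathcal S,\,l\notin\mathcal S}y_i(\psi_{il}-\bar\psi_i)\prec n^{-1/2}N|I|+\sqrt{N|I|}+1.$$

*The same bound holds for the average of such sums over all $\mathcal S$, and for $\sum_{i\ne l}(\psi_{il}-E_X\psi_{il})$.*

**Proof.** Given either argument, $\psi_{il}\ne0$ has probability $O(b^p|I|)$. This proves (a).

For (b), condition on the covariates in $\mathcal S$ and put $\Psi(x)=\sum_{i\in\mathcal S}y_i\psi(X_i,x)$. Counting observations in boxes gives $\sup|\Psi|\prec m|I|+1$. Also $\int|\Psi|f\prec m|I|$. The total variance of the independent variables $\Psi(X_l)$ is therefore $\prec N|I|(m|I|+1)$, and Bernstein's inequality applies.

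The resulting moment bounds do not depend on $\mathcal S$, so they pass to averages. The sum over all pairs is four times such an average with $y_i=1$. It remains to apply Bernstein's inequality to $(n-1)\sum_i\bar\psi_i$. ∎

Let $K^{(j)}_{il}$ be $K_{il}$ without its $j$th factor, and put

$$\Phi_{il}=\Phi_{il,j}(t)=-\frac{2m\,w_iK_{il}^{(j)}}{nS_i}=O(1/n).$$

For a function $\varphi$ on $(-\infty,1]$ define

$$\begin{aligned}\Lambda_j(t,\varphi)&=\sum_{i\ne l}\Phi_{il}\varphi(x_{il,j})(Y_i-\hat g_i)(Y_l-\hat g_i),\\ \Lambda_j^1(t,\varphi)&=\sum_{i\ne l}\Phi_{il}\varphi(x_{il,j})u_iu_l,\\ \Lambda_j^0(t,\varphi)&=4\int\varphi(x)\,v\Big\{z_j(Az)_j\Big(\frac{v^2}{\kappa_2}-1\Big)+\frac{c_0}{\sqrt{z_1\cdots z_p}}\Big(\frac{k(v)}{\kappa_0}-1\Big)\Big\}dx.\end{aligned}$$

In the last line $v=e^{x-t_j}$ and $z_k=z_k^*e^{2t_k}$. If the $j$th kernel factor is perturbed in the direction $\varphi$, then $\Lambda_j$ is the first variation of $F$ and $\Lambda_j^0$ is that of $\bar\chi$. In particular, the choice $\varphi=\omega'(t_j-\cdot)$ gives $G_j(t)$ and $\partial_j\bar\chi(t)$.

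**LEMMA 2.4.** *Let $e(s)=s+\epsilon\sqrt s+1/n$. For $t\in U$ and bounded intervals $I\subset(-\infty,1]$,*

$$\|(\Lambda_j-\Lambda_j^0-\Lambda_j^1)(t,1_I)\|_*\le n^{-c}e(|I|),\qquad \|\Lambda_j^1(t,1_I)\|_*\prec\epsilon\sqrt{|I|}+1/n.$$

**Proof.** Set $\Phi_{il}=0$ unless $x_{il,j}\in I$. Let $n_i$ count the nonzero entries in row and column $i$. By Lemma 2.3, $n_i\prec m|I|+1$ and $\sum_in_i\prec N|I|+1$. This proves the second bound.

Let $\Psi$ be the diagonal matrix of row sums of $\Phi$, and put $\xi_i=\sum_l\Phi_{il}(g_l-g_i)$. Then

$$\Lambda_j=(u-Wu-\beta)^\top\{\Phi u-\Psi(Wu+\beta)+\xi\}.$$

The rows of $W$ have Euclidean norm $O(m^{-1/2})$, its operator norm is bounded, and $\beta_i=O(m^{-1/2})$. Hence every linear or quadratic term other than $u^\top\Phi u$ has coefficient norm at most

$$Cn^{-1}\Big(\sum_in_i^2/m\Big)^{1/2}+C\|\xi\|.$$

Symmetry and Lemma 2.3(a) give $n\xi_i\prec b^2m|I|+b(\sqrt{m|I|}+1)$, and $\xi_i=0$ when $n_i=0$. The last display is therefore

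$$\prec\epsilon|I|+b(\epsilon\sqrt{|I|}+1/n)\le n^{-c}e(|I|).$$

It remains to evaluate the mean,

$$E\Lambda_j=\sum_{i\ne l}\Phi_{il}\{-\beta_i(g_l-g_i)+\beta_i^2+V_i-W_{il}\sigma_l^2\}. \tag{2.3}$$

An error of $n^{-c}/m$ inside the braces is affordable, since there are $\prec N|I|+1$ terms. The last three terms are $O(1/m)$. In them we may replace $S_i,\beta_i,V_i$ by their leading terms, and then replace the sum by its design expectation using Lemma 2.3(b).

The first term is $O(b^3)$ and contains the factor $T_i/S_i^2$. Replace $S_i$ by $E_X(S_i|X_i)$, at relative cost $\prec b^2$, and delete the $l$th summand of $T_i$. Both changes are affordable. What remains is a sum over distinct $i,o,l$, where $o$ indexes the summands of $T_i$. It equals eight times the average over $\mathcal S$ of its part with $i,o\in\mathcal S$ and $l\notin\mathcal S$.

The partial sums of $T_i$ are $O(mb^2)$. Lemma 2.3(b) therefore lets us integrate out $X_l$, with error

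$$\prec\frac{b^3}n\big(n^{-1/2}N|I|+\sqrt{N|I|}+1\big)\le n^{-c}e(|I|).$$

After this integration, symmetry supplies another factor $b$, so $T_i$ too may be replaced by its leading term.

Finally, expand as in Lemma 2.1 and average over $i$. The first two terms of (2.3) give the part of $\Lambda_j^0$ containing $A$. The last two give the part containing $c_0$. The error is $O(n^{-c}|I|)$. ∎

**LEMMA 2.5.** *For $t,t'\in U$, put $r_j=|t_j'-t_j|$ and $\varphi_j=\omega'(t_j'-\cdot)-\omega'(t_j-\cdot)$. Let*

$$\mathcal D_j(t,t')=G_j(t')-G_j(t)-\{\mathcal H(t'-t)\}_j.$$

*Then*

$$\|\mathcal D_j(t,t')-\Lambda_j^1(t,\varphi_j)\|_*\le n^{-c}\big(|t'-t|+\epsilon r_j^\alpha+r_j^{a-1}/n\big), \tag{2.4}$$

$$\mathcal D_j(t,t')\prec n^{-c}|t'-t|+\epsilon r_j^\alpha+r_j^{a-1}/n. \tag{2.5}$$

*Let $d_j$ be the smaller of $1/N$ and the distance from $t_j$ to the nearest knot in coordinate $j$. If $a>1$ and $d_j>0$, then*

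$$\partial_kG_j(t)-\mathcal H_{jk}\prec n^{-c}+1\{j=k\}\,d_j^{a-2}/n. \tag{2.6}$$

*If $a=1$, these derivatives are $\prec1$ off the knots, and the jumps of $G$ are $\prec1/n$.*

**Proof.** First hold $\varphi=\omega'(y-\cdot)$ fixed and differentiate $\Lambda_j(t,\varphi)$ in $t$. This is a mixed second derivative of $F$ in which every kernel factor is even and bounded. The proof of Lemma 2.1 thus gives

$$\|\partial_{t_k}(\Lambda_j-\Lambda_j^0)(t,\varphi)\|_*\le n^{-c}. \tag{2.7}$$

Next hold $t$ fixed and put $y=\max(t_j,t_j')$. Integration by parts writes $\Lambda_j(t,\varphi_j)$ as the integral of $\Lambda_j(t,1_{(x,y]})$ against $d\varphi_j(x)$. The variation of $\varphi_j$ on $[y-2r_j,y]$ is $O(r_j^{a-1})$. For $s\ge2r_j$, (2.2) gives $|\varphi_j'(y-s)|\le Cr_js^{a-3}e^{-s/2}$. Consequently,

$$\int(y-x)^\nu|d\varphi_j(x)|\le C\big(r_j^{a-1+\nu}+r_j|\log r_j|\big)\qquad(\nu=0,\tfrac12,1).$$

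Now (2.4) and (2.5) follow from Lemma 2.4, (2.7), and $\nabla^2\bar\chi=\mathcal H+O(n^{-c})$ on $U$.

For (2.6), the only additional term is $(\Lambda_j-\Lambda_j^0)(t,\omega''(t_j-\cdot))$. The interval $(t_j-d_j,t_j]$ contains no knot and contributes $O(d_j^{a-1})$. By integration by parts, the rest is

$$\prec\int_{d_j}^\infty s^{a-3}e^{-s/2}\big(n^{-c}s+\epsilon\sqrt s+1/n\big)ds\prec n^{-c}+d_j^{a-2}/n,$$

since $\epsilon\sqrt{d_j}\le1/n$. For $a=1$, use the bounded variation of $\omega''$ on $(0,\infty)$, and apply Lemma 2.4 to one-point intervals for the jumps. ∎

We can now shrink the window. Let $\bar t$ minimize $EF$. By (2.4) the jumps of $EG$ are at most $1/n$, so $|EG(\bar t)|\le1/n$. Lemma 2.1 gives $G(\bar t)=O_p(\epsilon)$. By (2.5), the set $\{t\in U:|G(t)|\le\epsilon\}$ lies within $O_p(\epsilon)$ of $\bar t$, and it contains all local minimizers. It therefore suffices to work in

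$$U_1=\{t:|t-\bar t|\le C_1\epsilon\},$$

with $C_1$ an arbitrarily large constant. In each coordinate $U_1$ meets $\prec N\epsilon$ knots.

For $a\le a^*$ define $\tau=\epsilon^{1/(1-\alpha)}$. Then $\epsilon\tau^\alpha=\tau$ and $(N\tau)^{1-\alpha}=n^\gamma$. For $a<a^*$ also fix a small $\eta>0$, and choose $r\asymp n^\eta/N$ so that $\tau/r$ is a power of two.

**LEMMA 2.6.** *The following statements hold uniformly over points of $U$.*

*(a) Every subvector of $G(t)/\epsilon$ has a density bounded by $C$.*

*(b) Let $a<a^*$ and $|t'-t|\le\tau$, and suppose $r_j=|t_j'-t_j|\ge r$ for $j\in J$. The joint density of $G(t)$ and $(G_j(t')-G_j(t))_{j\in J}$ is at most*

$$C\epsilon^{-p}\prod_{j\in J}(\epsilon r_j^\alpha)^{-1}.$$

*(c) Let $a<a^*$. There are independent fractional Brownian motions $\mathcal B_1,\dots,\mathcal B_p$ of index $\alpha$, with positive scale constants, having the following property. Form a vector from $\{G(t)-EG(t)\}/\epsilon$ and a fixed number of variables*

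$$\mathcal D_j(t',t'')/(\epsilon\varrho^\alpha),\qquad |t''-t'|\le\varrho,\quad r\le\varrho\le n^\eta\tau,$$

*each with its own $j,t',t'',\varrho$. Its Gaussian counterpart consists of a centered normal vector with the covariance of $G(t)/\epsilon$ and, independently, the variables $\{\mathcal B_j(t_j'')-\mathcal B_j(t_j')\}/\varrho^\alpha$. If the counterpart's covariance matrix is uniformly nonsingular, then the two densities differ by $o(1)$ uniformly, and both are at most $C_\nu(1+|x|)^{-\nu}$ for every $\nu$.*

**Proof.** Let $\Pi$ be any of these vectors. Fix a large number $L$ of disjoint closed balls on which $w>0$. For each ball $\mathcal O$, restrict the symmetric matrices of the components of $\Pi$ to the observations in $\mathcal O$. Let $\Gamma_{\mathcal O}$ be the Gram matrix of these restrictions in the Frobenius inner product.

Condition on all $u_i^0$ and on the $\zeta_i$ outside the balls. The remaining quadratic form is block diagonal. For a standard normal $\zeta$ and real $x,y$, we have $|Ee^{\mathrm i(x\zeta^2+y\zeta)}|\le(1+4x^2)^{-1/4}$. Diagonalizing each block gives

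$$|Ee^{\mathrm i\xi^\top\Pi}|\le\prod_{\mathcal O}\big(1+4\sigma_0^4\,\xi^\top\Gamma_{\mathcal O}\xi\big)^{-1/4}. \tag{2.8}$$

By Fourier inversion and Hölder's inequality, the density of $\Pi$ is at most $C\max_{\mathcal O}(\det\Gamma_{\mathcal O})^{-1/2}$.

*(a)* The matrix $M_j(t)$ of $G_j(t)$ satisfies

$$nM_j(t)_{il}=m\,\partial_j\Big(\sum_ow_oW_{oi}W_{ol}-w_iW_{il}-w_lW_{li}\Big). \tag{2.9}$$

These entries are bounded and vanish for $|X_i-X_l|>Cb$. Let $K_h$ be the normalized product kernel, and define $\mathcal K_j$ by

$$H^{-1}\mathcal K_j(\cdot/h)=h_j\frac{\partial}{\partial h_j}(K_h*K_h-2K_h).$$

By Bernstein's inequality, (2.9) equals $c(w/f)(X_i)\mathcal K_j((X_l-X_i)/h)+o(1)$ for $i\ne l$. The Gram matrix of the $M_j/\epsilon$ on a ball thus converges to a positive multiple of $(\int\mathcal K_j\mathcal K_k)$. The Fourier transform of $\mathcal K_j$ is $\kappa_2^2\|\xi\|^2\xi_j^2+O(\|\xi\|^6)$. Hence the $\mathcal K_j$ are linearly independent, and (a) follows.

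*(b)* Put $D_k=M_k(t')-M_k(t)$ for $k\in J$. Every normalized factor in (2.9) other than $\omega'$ is Lipschitz in $t$. The row and column sums of $|\varphi_k(x_{il,k})|$ over close pairs are $\prec mr_k+r_k^{a-1}$. Therefore

$$n(D_k)_{il}-\frac n2(\Phi_{il,k}+\Phi_{li,k})\varphi_k(x_{il,k})\prec|t'-t|+r_k^{a-1}/m\le n^{-c}r_k^{a-1}. \tag{2.10}$$

For $p=1$ the last inequality holds because $|t'-t|=r_1$. For $p\ge2$ it follows from $\tau\le n^{-c}N^{1-a}$, which holds because

$$(a-1)(3-2a)\le\frac18<\frac p{p+8}.$$

Work in one ball. Let $E_j$ be the set of pairs for which $x_{il,j}$ lies in the lower half of the interval between $t_j$ and $t_j'$, and $x_{il,k}\le-1$ for $k\ne j$. Lemma 2.3 gives $|E_j|\asymp Nr_j$. On $E_j$ the function $\varphi_j$ has constant sign and size $\asymp r_j^{a-1}$, and $-n\Phi_{il,j}\asymp1$. For $k\ne j$ we have $\varphi_k=O(r_k)$ there.

Take inner products of the test matrices $nM_j(t)/N$ and $1_{E_j}/|E_j|$ with the matrices $nM_k(t)$ and $nD_k/r_k^{a-1}$. By (2.10) the resulting array is bounded and block triangular up to $o(1)$. Its first diagonal block is nonsingular by (a). Its second is asymptotically diagonal, with entries bounded away from zero. So its determinant is bounded away from zero.

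The test matrices have norms $O(N^{-1/2})$ and $O((Nr_j)^{-1/2})$. The Cauchy–Schwarz inequality for determinants and Hadamard's inequality now give

$$(\det\Gamma_{\mathcal O})^{1/2}\ge c\,\epsilon^p\prod_{j\in J}\epsilon r_j^\alpha.$$

*(c)* By (2.4), each $\mathcal D_j$ may be replaced by the corresponding $\Lambda_j^1(t',\varphi)$, with normalized error $o(1)$ in $\|\cdot\|_*$.

Cut the line into intervals $I$ of length $r_0=n^{\eta/2}/N$. On each, Lemma 2.3(b) evaluates weighted pair counts with error $o(Nr_0)$. By (2.2) and $a<3/2$,

$$\sum_Ir_0(\operatorname{osc}_I\varphi)^2=O(r_0^{2\alpha})=o(\varrho^{2\alpha}).$$

Thus two forms with the same $j$, at scales $\varrho$ and $\tilde\varrho$, have covariance

$$\epsilon^2\Big\{c_j\int\varphi\tilde\varphi\,e^x\,dx+o(\varrho^\alpha\tilde\varrho^\alpha)\Big\},\qquad c_j>0.$$

Up to $o(\varrho^\alpha)$ in $L^2$, the function $\varphi$ is supported on $|x|\le2n^{-c_1}$ and equals

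$$ak_0(1)\big\{(t_j''-x)_+^{\alpha-1/2}-(t_j'-x)_+^{\alpha-1/2}\big\}.$$

This is the moving average kernel of fractional Brownian motion (Mandelbrot and Van Ness, 1968), which identifies the covariance.

Now consider the $o(N)$ close pairs with $|x_{il,j}|\le2n^{-c_1}$. On them $M_k/\epsilon$ has norm $o(1)$. So does a normalized increment in a coordinate $k\ne j$, because it contains the small factor $\omega(t_j-x_{il,j})$. All remaining covariances therefore vanish in the limit. The same calculation on a ball shows that $\Gamma_{\mathcal O}\ge cI$.

Group the terms by the cube of side $b$ containing their first covariate. Each group depends on boundedly many others. Applied to small fixed regions, the preceding calculations show that the largest group norm tends to zero, while the squared norms have bounded sum. All cumulants of order three or more thus tend to zero, as in Janson (1988), and the vector is asymptotically normal.

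By (2.8) and dominated convergence, the densities converge uniformly and are uniformly Lipschitz. A Lipschitz density with bounded moments of all orders satisfies the stated decay bound. ∎

**Proof of Theorem 1.1(i).** Theorem 1.2 covers $a\ge2$, so let $a^*<a<2$. Choose $0<\eta<|\gamma|$ and put $\varrho=n^{-\eta}/N$. Then $\varrho^{a-2}/n\le n^{-c}$, and

$$\epsilon s^\alpha+s^{a-1}/n\le n^{-c}s\qquad(\varrho\le s\le1).$$

By (2.5), any two zeros of $G$ in $U$ are within $\varrho$ of each other. By (2.6), the Hessian of $F$ is positive definite wherever all $d_j\ge\varrho$. Two distinct local minimizers would therefore force a zero of $G$ within $2\varrho$ of a knot in some coordinate.

That part of $U_1$ is covered by $\prec N\varrho\,(\epsilon/\varrho)^p$ cubes of side $\varrho$. If such a cube contains a zero, then (2.5) gives $|G|\le C\varrho$ at its center. By Lemma 2.6(a) this has probability at most $C(\varrho/\epsilon)^p$. The total probability is $\prec N\varrho=n^{-\eta}$. ∎

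**Proof of Theorem 1.1(ii), upper bounds.** At a local minimizer $G=0$ if $a>1$, and $G\prec1/n$ if $a=1$. By (2.5), two local minimizers at distance $s\ge1/N$ satisfy $s\prec\epsilon s^\alpha$. Since $1/N\le\tau$, all such distances are $\prec\tau$. This is (1.6).

The knots cut $U_1$ into relatively open faces. On each face some coordinates are frozen at knots, and $G$ is smooth in the free ones. Let $G^\circ$ be the vector of free components, of dimension $p^\circ$.

We use Proposition 6.5 of Azaïs and Wschebor (2009): a $C^2$ random field from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ with bounded one-point densities almost surely has no zero with singular derivative. By Lemma 2.6(a) this applies to $G^\circ$.

Put $\iota=n^\eta N^{1-a}/n$ for an arbitrary $\eta>0$. By a change of variables, as in the Kac–Rice formula, the number of local minimizers in the face is at most

$$\liminf_{\rho\to0}\,(2\rho)^{-p^\circ}\int1\{|G^\circ|\le\rho,\ |G_j|<\iota\text{ for frozen }j\}\,|\det\nabla G^\circ|\,dt.$$

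Bound the determinant by Lemma 2.5, take expectations off the negligible event using Fatou's lemma and Lemma 2.6(a), and sum over faces. Each frozen coordinate contributes a factor $\prec N\epsilon\cdot\iota/\epsilon=n^{\gamma+\eta}$. For $a>1$, each free coordinate contributes

$$\prec\epsilon^{-1}\int(1+d_j^{a-2}/n)\,dt_j\prec N^{2-a}/n=n^\gamma.$$

For $a=1$ it contributes $\prec1$. Markov's inequality gives $\mathcal N_n\le n^{p\gamma+o_p(1)}$. ∎

For the lower bound we need a positivity property of the limiting field. The moment calculation in its proof is the local nondeterminism method of Berman (1973).

**LEMMA 2.7.** *Let $1/2\le\alpha<1$ and $Z(s)=\mathcal Hs+(\mathcal B_j(s_j))_{j\le p}$ on $[0,1]^p$. Almost surely, the image of Lebesgue measure under $Z$ has a density $\mathcal L$ that is positive at almost every point of $Z([0,1]^p)$.*

**Proof.** Consider a chain of dyadic cubes $Q_0\supset\dots\supset Q_M$, where $Q_i$ has side $2^{-i}$. Let $Q_i'$ be the child of $Q_{i-1}$ opposite to $Q_i$. On each axis the projections of the $Q_i'$ do not overlap. Let $\mathcal L_Q$ be the occupation density on $Q$, and put

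$$\mathcal E_i=2^{ip(2-\alpha)}\int\mathcal L_{Q_i'}^2,\qquad O_i=2^{i\alpha}\operatorname{diam}Z(Q_{i-1}).$$

By the moving average representation, an increment of $\mathcal B_j$ over a length $s$ has conditional variance at least $cs^{2\alpha}$ given all increments to its left. For $s^i,\tilde s^i\in Q_i'$, the joint density of $(Z(s^i)-Z(\tilde s^i))_{i\in\mathcal S}$ is therefore at most

$$\prod_{i\in\mathcal S}\prod_jC|s_j^i-\tilde s_j^i|^{-\alpha}.$$

Smooth the occupation measures with a Gaussian kernel, integrate this bound, and let the smoothing vanish. By Plancherel's theorem and monotone convergence, the densities exist in $L^2$, and $E\prod_{i\in\mathcal S}\mathcal E_i\le C^{|\mathcal S|}$. The same argument applies to the whole cube. Hence, for $K>C$,

$$P(\mathcal E_i>K\text{ for at least }M/2\text{ indices})\le2^M(C/K)^{M/2}.$$

Since $2\alpha\ge1$, the covariance formula of $\mathcal B_j$ shows that increments within the projections of $Q_{i-1}$ and $Q_{l-1}$, multiplied by $2^{i\alpha}$ and $2^{l\alpha}$, have covariance $O(2^{-(1-\alpha)|i-l|})$. So $\sum_iO_i$ is at most $CM$ plus a Gaussian supremum whose mean and maximal variance are $O(M)$. Such a supremum exceeds its mean by $x$ with probability at most $e^{-cx^2/M}$, by Gaussian concentration (Borell, 1975). For large $K$,

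$$P\Big(\sum_iO_i>KM/4\Big)\le e^{-cK^2M}.$$

Choose $K$ so that both probabilities are at most $2^{-(p+1)M}$. There are $2^{pM}$ chains. By the Borel–Cantelli lemma, almost surely every point $s$ has infinitely many generations $i$ with $\mathcal E_i\le K$ and $O_i\le K$.

At such a generation, the Cauchy–Schwarz inequality shows that $\{\mathcal L_{Q_i'}>0\}$ has measure at least $2^{-ip\alpha}/K$. Up to a null set, it lies within $K2^{-i\alpha}$ of $Z(s)$. Thus no point of the range is a density point of $\{\mathcal L=0\}$. Lebesgue's density theorem completes the proof. ∎

**Proof of Theorem 1.1(ii), lower bound.** Since $\mathcal N_n\ge1$, only $a<a^*$ needs proof. Cover $U_1$ by $O((\epsilon/\tau)^p)$ grid cubes $Q$ of side $\tau$, with lower corners $t_Q$. Divide each into cells of side $r$. Put $\Delta=\epsilon r^\alpha$ and $\mathbb Q_n=(\epsilon/\tau)^pP$, and note that

$$\Delta/r=(\tau/r)^{1-\alpha}\asymp n^{\gamma-\eta(1-\alpha)}. \tag{2.11}$$

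Let $\mathbf e_j$ be the $j$th unit vector. Call the cell with lower corner $t$ a *trap* if, for all $j$,

$$G_j(t)\in[-2\Delta,-\Delta],\qquad G_j(t+r\mathbf e_j)-G_j(t)\in[3\Delta,4\Delta]. \tag{2.12}$$

By (2.5), both one-sided $j$th derivatives of $F$ are then negative on the lower $j$th face and positive on the upper one. Every trap thus contains a local minimizer in its interior.

*Step 1. The number of traps is approximated by an occupation density.* Let $\mathcal T_Q$ be $(r/\Delta)^p$ times the number of traps in $Q$. Let $\phi$ be a continuous product density on $[-1,1]^p$, and put $\phi_\rho=\rho^{-p}\phi(\cdot/\rho)$. Let $L_{Q,\rho}$ be the average of $\phi_\rho(G(t)/\tau)$ over the lower corners of the cells of $Q$. With $\pi_0=\prod_jP(3\le\mathcal B_j(1)\le4)>0$, we claim that

$$\lim_{\rho\to0}\limsup_n\max_Q\int(\mathcal T_Q-\pi_0L_{Q,\rho})^2\,d\mathbb Q_n=0. \tag{2.13}$$

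Let $\phi^0$ be the uniform density on $(\Delta/\tau)[-2,-1]^p$, and let $I_t$ indicate that the second condition in (2.12) holds for all $j$. The difference in (2.13) is the average of

$$\Upsilon_t=\phi^0(G(t)/\tau)I_t-\pi_0\phi_\rho(G(t)/\tau).$$

Fix $\delta_1>0$, and first suppose that $|t_j-t_j'|\ge\delta_1\tau$ for all $j$. Apply Lemma 2.6(c) to $G(t)$, to $G(t')-G(t)$, and to the $2p$ increments in $I_t$ and $I_{t'}$. Their Gaussian counterparts are asymptotically independent, and the drift of the short increments is $o(\Delta)$.

Each of the four terms of $\int\Upsilon_t\Upsilon_{t'}\,d\mathbb Q_n$ is therefore, up to sign and $O_{\delta_1}(\rho)+o(1)$, the same number. This number is $\pi_0^2$ times the approximating normal densities of $G(t)/\epsilon$ and $\{G(t')-G(t)\}/\tau$ at zero. The four terms cancel.

For the other pairs, apply Lemma 2.6(b) to the coordinates with $t_j\ne t_j'$. In the remaining coordinates, bound the factor of the second density by $\tau/\Delta=(r/\tau)^{-\alpha}$. This gives

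$$\int|\Upsilon_t\Upsilon_{t'}|\,d\mathbb Q_n\le C\prod_j\{\max(|t_j-t_j'|,r)/\tau\}^{-\alpha}.$$

These pairs contribute $O(\delta_1^{1-\alpha})$ to the average, uniformly in $\rho$. Letting $\delta_1\to0$ proves (2.13).

*Step 2. The field near a zero.* Put $Z_Q(s)=G(t_Q+\tau s)/\tau$. By (2.5), $Z_Q$ oscillates by $o(1)$ on each cell, and uniformly in $s$,

$$Z_{Q,j}(s)=Z_{Q,j}(s_j\mathbf e_j)+\sum_{k\ne j}\mathcal H_{jk}s_k+o(1).$$

Let $\tilde Z_Q$ be the right side without the error, interpolated linearly along each axis. Let $[\tilde Z_Q]$ be its Hölder seminorm of order $\alpha/2$.

By the decay bound in Lemma 2.6(c), the event that $|Z_Q(0)|\le y$ and a given dyadic axis increment of length $2^{-i}$ exceeds $x2^{-i\alpha/2}$ has $\mathbb Q_n$-measure at most $C_\nu y^p(x2^{i\alpha/2})^{-\nu}$. Summing over these increments gives

$$\mathbb Q_n\big(|Z_Q(0)|\le y,\ [\tilde Z_Q]>x\big)\le C_\nu y^px^{-\nu}\qquad(x,y\ge1). \tag{2.14}$$

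If $\min|\tilde Z_Q|\le2$, then $|Z_Q(0)|\le2+[\tilde Z_Q]$. Summing (2.14) over dyadic values of $x$ shows that this event has bounded $\mathbb Q_n$-measure, and that the laws of $\tilde Z_Q$ on it are tight.

Let $\mathbb Q$ be the law of $y+Z(\cdot)$, where $Z$ is as in Lemma 2.7 and $y$ has Lebesgue measure. Lemma 2.6(c) identifies the finite-dimensional limits. On sets where the value at $0$ is bounded, every subsequential weak limit of the $\mathbb Q_n$-law of $\tilde Z_Q$ is a multiple of $\mathbb Q$, with factor at most $C$. By the portmanteau theorem,

$$\begin{aligned}&\limsup_n\max_Q\mathbb Q_n(Q\text{ contains a local minimizer},\ L_{Q,\rho}\le x)\\&\qquad\le C\,E\int_{Z([0,1]^p)}1\Big\{\int\phi_\rho(Z(s)-y)\,ds\le x\Big\}\,dy.\end{aligned} \tag{2.15}$$

The inner integral tends to $\mathcal L(y)$ for almost every $y$, and the range has finite expected volume. By Lemma 2.7, the right side tends to zero as $\rho\to0$ and then $x\to0$.

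*Step 3. Conclusion.* Sum (2.15) over the cubes, and do the same with (2.13) using Chebyshev's inequality. For small $x$, with probability arbitrarily close to one, a cube containing the global minimizer has $\mathcal T_Q\ge\pi_0x/2$. Then $\mathcal N_n\ge\pi_0x(\Delta/r)^p/2$. Since $\eta$ in (2.11) is arbitrarily small, (1.5) follows. ∎

**Remark 2.1.** The fluctuations of $G$ at scale $\varrho$ are approximately Gaussian only when the interval contains many knots. A Gaussian model with index $\alpha=a-1/2$ would suggest a threshold at $a=3/2$. For $a^*<a<3/2$, however, the scale on which such fluctuations would overcome the curvature of $\chi$ is smaller than the spacing of the knots, and the minimizer is unique.

**Proof of Theorem 1.3.** Here $\tau=m/n$, $N\tau=m^2$, $\mathcal B=\mathcal B_1$ is a Brownian motion, and $\mathcal H=5c_0/\sqrt{z^*}$. The upper bound argument shows that only $o_p(m)$ local minimizers lie off the knots.

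A knot $x=x_{il,1}$ at which $G$ jumps by $J_x$ is a local minimizer if $0<G(x)<J_x$, and only if $0\le G(x)\le J_x$. Lemma 2.4 with $I=\{x\}$ gives

$$nJ_x=-\vartheta(X_i)u_iu_l+O(n^{-c}),\qquad \vartheta=\frac{4|k'(1-)|\,w}{\sqrt{z^*}f}.$$

The count thus lies between the two counts obtained from $\tilde J_x=\{-\vartheta(X_i)u_iu_l\pm n^{-c/2}\}_+/n$. Fix either sign, and let $\phi^x$ be the uniform density on $[0,\tilde J_x/\tau]$. The count in $Q$, divided by $m$, is

$$m^{-2}\sum_{x\in Q}n\tilde J_x\,\phi^x(G(x)/\tau). \tag{2.16}$$

Because the errors are centered,

$$\pi_x=E(n\tilde J_x)=\tfrac12\vartheta(X_i)E|u_i|\,E|u_l|+o(1).$$

By Lemma 2.3 and the $L^2$ continuity of translation, the sum of $\pi_x$ over an interval of length $r$ is $\{\pi_1+o(1)\}Nr$, where

$$\pi_1=2|k'(1-)|\int\{E(|u_i|\mid X_i=x)\}^2fw\,dx.$$

Hence $m^{-2}\sum_{x\in Q}\pi_x\phi_\rho(G(x)/\tau)=\pi_1L_{Q,\rho}+o(1)$.

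We compare this sum with (2.16) as in Step 1. For two knots, condition on the at most four errors involved, which are $\prec1$. The corresponding rows of the normalized forms in Lemma 2.6 have polynomially small norm, so the Gaussian approximation is unchanged. In (2.8) we discard the at most four balls containing these observations. There are then four kinds of pairs of knots.

- For knots at least $\delta_1\tau$ apart with no common observation, the jumps $\tilde J_x$ are independent, and the four terms cancel as before.
- Knots at least $\delta_1\tau$ apart with a common observation form a vanishing fraction of all pairs.
- Knots at distances between $r$ and $\delta_1\tau$ contribute $O(\delta_1^{1/2})$, by Lemma 2.6(b).
- For knots within $r$, use $n\tilde J_x\phi^x\le m$ for one of them and Lemma 2.6(a) for the other. They contribute $O(Nr/m)=o(1)$.

Thus the analogue of (2.13) holds. All the sums vanish unless $\min|\tilde Z_Q|\le2$, which has probability $O(\tau/\epsilon)$ by Step 2. Applying the Cauchy–Schwarz inequality and summing over $Q$, we obtain

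$$\frac{\mathcal N_n}m-\pi_1L_\rho\xrightarrow{p}0,\qquad L_\rho=\frac1\tau\int_U\phi_\rho(G(t)/\tau)\,dt, \tag{2.17}$$

as $n\to\infty$ and then $\rho\to0$.

It remains to find the law of $L_\rho$. Extend the grid of mesh $\tau$ to $U$, and let $A_Q$ be the event that $t_Q$ is the first grid point at which $G\ge0$. On $A_Q$ we have $|Z_Q(0)|\le|Z_Q(0)-Z_Q(-1)|$, so Step 2 applies on every fixed window $[-T,T]$. The rest of the path may be ignored, because

$$\mathbb Q_n\Big(|Z_Q(0)|\le y,\ \sup_{|s|\ge T}\frac{|Z_Q(s)-Z_Q(0)-\mathcal Hs|}{|s|}>\frac{\mathcal H}2\Big)\le\frac{Cy}T+o(1),$$

where the supremum is restricted to $t_Q+\tau s\in U$. For $|s|\ge n^{\eta/2}$ this follows from (2.5). For smaller $|s|$, apply the argument for (2.14) at the scales $2^i\tau$ and sum over $2^i\ge T$.

Now let $\mathbb Q$ be the law of $y+\mathcal Hs+\mathcal B(s)$ on the whole line. Let $A_i$ be the event that $i$ is the first integer at which this path is nonnegative. We have shown that, uniformly in $Q$, the $\mathbb Q_n$-law of $L_\rho$ on $A_Q$ is asymptotically a bounded multiple of the $\mathbb Q$-law of the corresponding integral on $A_0$. The events $A_Q$ are disjoint, and their total probability is arbitrarily close to one. Hence $L_\rho$ converges to that law, normalized to have mass one. As $\rho\to0$, the integral converges to the total local time $\ell$ at zero.

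The measure $\mathbb Q$ and the functional $\ell$ are invariant under time shifts. So $\ell$ has the same normalized law on $A_0$ as on $A_1\cup\dots\cup A_M$. This union differs from $\{-\mathcal HM\le y\le0\}$ by a set of measure $o(M)$. The law in question is therefore that of the total local time of a Brownian motion with drift $\mathcal H$ started far below zero. By the strong Markov property it is exponential, and its mean is $1/\mathcal H$.

Since $nh^*=m\sqrt{z^*}$, (2.17) gives an exponential limit with mean $\pi_1/(\mathcal H\sqrt{z^*})=\pi_1/(5c_0)=\theta$. ∎

**Remark 2.2.** For the kernels in Theorem 1.2, restarting the search within $\Theta_n$ is asymptotically unnecessary. Below the threshold the local minima are numerous, but by (1.6) they are all asymptotically equivalent. We make no claim about minima outside $\Theta_n$ or about kernels with $a<1$. At $a=a^*$ we have shown that $\mathcal N_n=n^{o_p(1)}$, but have not decided whether uniqueness holds.

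We close with two examples, each with a uniform design on the unit cube, an interior weight function, and homoskedastic normal errors.

First let $p=1$ and $g(x)=x^2$. For the Epanechnikov kernel, $|k'(1-)|=3/2$ and $\kappa_0=3/5$, so the first factor in (1.7) equals one. The number of local minima is then asymptotically exponential with mean $2nh^*/\pi$.

Next let $p=2$ and $g(x)=x_1^2+x_2^2$. Li and Zhou use this function to show that $\mu>0$ is possible with singular $A$, and here too the leading term has a unique minimizer. With probability tending to one, the sample CV function has exactly one local minimum in $\Theta_n$ for the biweight kernel, whereas it has $n^{4/3+o_p(1)}$ for the Epanechnikov kernel.
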